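# One-bit inference and level set reconstruction for stationary-increment harmonizable stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a continuous stationary-increment harmonizable stable process survives when only its sign, or only one of its level sets, is recorded. If the control measure is infinite, as for real harmonizable fractional stable motions, at most a constant factor is lost. The clipped path has the same spectral lines as the original, with the same phases and relative heights, and no others. This gives strongly consistent estimators of the index of stability and the Hurst parameter from signs alone. The zero set on any half-line determines the entire path up to a factor, by a formula that involves no parameter of the model, and any other level set determines the path exactly. For finite control measure, clipping creates infinitely many spurious lines, but the signs still determine the path up to a positive factor. The main tool is a uniform Wiener–Wintner version of Hopf's ratio ergodic theorem.

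*Keywords:* clipping, frequency estimation, harmonizable process, infinite ergodic theory, level set, periodogram, stable process

## 1. Introduction

The *level set* of a real process $X$ at height $u$ is $\mathcal L_u=\{t:X(t)=u\}$, and its *clipped version* is $\operatorname{sign}X$. Both usually carry much less information than the path. A Brownian motion, for example, can be changed inside an excursion without changing its zeros or signs. The same holds for fractional Brownian motion.

Recovery from zeros is known under analytic restrictions. These include one-octave bandpass signals [16], multivariate trigonometric polynomials [9], and wavelet transforms of rapidly decaying functions observed at infinitely many scales [2]. Clipping a stationary signal distorts its spectrum [19]. The classical remedy is to add a known noise, called a dither, before clipping [17].

Real harmonizable fractional stable motions (HFSMs) are rough, non-stationary and not band-limited, so these results do not apply to them. Their local times are studied in [5] and their quadratic variation in [6]. Ayache [4] gives wavelet estimators of the index of stability $\alpha$ and the Hurst parameter $H$. The closest work to ours is that of Hoang and Spodarev [10, 11]. They mollify the path, read the random frequencies of its LePage series off the periodogram, and estimate $\alpha$ and $H$ from these frequencies.

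All these estimators start from the real values of the path. However, the estimators of [11] use only the positions of the periodogram peaks and the order of their heights. This suggests asking whether the method still works after clipping. We consider the whole class treated in [11],

$$X(t)=\operatorname{Re}\int_{\mathbb R}(e^{itx}-1)\Psi(x)\,M_\alpha(dx),\qquad t\in\mathbb R,\quad 0<\alpha<2, \tag{1}$$

and find that clipping preserves the spectral lines exactly when the control measure $m(dx)=|\Psi(x)|^\alpha dx$ is infinite. The low frequencies, which the mollifier of [11] is designed to suppress, then act as a dither spread uniformly over the real line. The same mechanism shows that a single level set determines the path. For example, the set $\{t\ge0:X(t)=1\}$ determines a real HFSM at all times, even if $\alpha$ and $H$ are unknown. We are not aware of earlier results on either question.

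The proofs rest on an analogue of the Wiener–Wintner theorem [20] and of Bourgain's uniform version of it [7]. The extensions to infinite measure spaces in [8, 14] normalize by the observation time, which here gives the limit zero. We normalize by the time spent near a level instead.

Section 2 recalls the series representation and sets up the problem. Section 3 states the ergodic theorem and applies it to clipped paths. Section 4 treats frequency estimation, path reconstruction and HFSMs. Section 5 covers finite control measures, and Section 6 concludes. The ergodic theorem is proved in the appendices.

## 2. Preliminaries

The space $C(\mathbb R)$ of continuous real functions carries the topology of locally uniform convergence. For a compact interval $I$ we write $\operatorname{osc}_Ix=\max_Ix-\min_Ix$. We set $\operatorname{sign}0=0$. The torus $K=(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$ carries its Haar probability measure $d\theta$.

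In (1), $M_\alpha$ is a complex isotropic symmetric $\alpha$-stable random measure with Lebesgue control measure, and $\Psi$ is a nonzero element of $L^\alpha(\mathbb R,\min(1,|x|^\alpha)dx)$.

**Assumption.** The process $X$ has continuous paths.

This holds for every real HFSM, where $\Psi(x)=|x|^{-H-1/\alpha}$ with $0<H<1$ [13]. It also holds for every $\Psi$ if $\alpha<1$, since the series below then converges absolutely and locally uniformly.

### 2.1. Series representation

Put $f(z)=|\Psi(z)|^\alpha+|\Psi(-z)|^\alpha$ for $z>0$. Consider three independent sequences: the arrival times $\Gamma_k$ of a unit rate Poisson process, i.i.d. frequencies $Z_k$ with density proportional to $\min(1,z^\alpha)f(z)$, and i.i.d. uniform phases $\Theta_k$. For a suitable constant $c>0$ set

$$R_k=c\,\Gamma_k^{-1/\alpha}\max(1,1/Z_k),\qquad F_\theta(t)=\sum_{k\ge1}R_k\big(\cos(\theta_k+tZ_k)-\cos\theta_k\big). \tag{2}$$

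The LePage representation [18, Chapters 3 and 6] states that $F_\Theta$ has the law of $X$. We therefore take $X=F_\Theta$.

The points $(R_k,Z_k)$ form a Poisson process with intensity $c_\alpha\,\alpha r^{-\alpha-1}dr\,f(z)dz$, where $c_\alpha$ depends only on $\alpha$. Hence, almost surely,

$$\sup_kR_k=\infty\ \text{ if }m(\mathbb R)=\infty,\qquad \sum_kR_k^2<\infty\ \text{ if }m(\mathbb R)<\infty. \tag{3}$$

Call a pair of positive sequences $(R,Z)$ *admissible* if

* the $Z_k$ are rationally independent and $\sum_kR_k^2\min(1,Z_k^2)<\infty$;
* the series $F_\theta$ converges in $C(\mathbb R)$ for a.e. $\theta$, and $\int\sup_{|t|\le M}F_\theta(t)^2\,d\theta<\infty$ for all $M$.

Our pair is almost surely admissible. The first property is clear. For the second, condition on $(R,Z)$. The terms of (2) are then independent, symmetric and uniformly bounded in $C[-M,M]$. By the Itô–Nisio theorem, such a series converges uniformly a.s. if its pointwise sum has a continuous version. By Hoffmann-Jørgensen's theorem, the norm of the sum then has all moments [15, Chapters 2 and 6].

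Let $D$ be the additive group generated by the $Z_k$. Each $\lambda\in D$ is a unique finite sum $\sum n_kZ_k$ with $n_k\in\mathbb Z$, and we write $\chi_\lambda(\theta)=\exp(i\sum n_k\theta_k)$. These are all the characters of $K$. For $\lambda\notin D$ put $\chi_\lambda=0$. Finally, let

$$\kappa=\int_K\operatorname{osc}_{[0,1]}F_\theta\,d\theta\in(0,\infty).$$

This random constant depends only on $(R,Z)$.

### 2.2. Problem setting

A *sensor* is a bounded Borel function $g:\mathbb R\to\mathbb R$ that is continuous almost everywhere, is constant near $+\infty$ and near $-\infty$, and satisfies

$$\Delta:=g(+\infty)-g(-\infty)\ne0.$$

Examples are the sign, a finite quantizer and truncation to an interval. We observe either $g(X)$ or one level set $\mathcal L_u$. The goal is to recover the frequencies, the parameters and the path, without knowing $\alpha$ or $\Psi$. The role of the sample size is played by

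$$V_u(T)=\operatorname{Leb}\{s\in[0,T]:\mathcal L_u\cap[s,s+1]\ne\emptyset\},\qquad V=V_0.$$

## 3. Clipping

Let $B_M=\{x\in C(\mathbb R):\min_{|t|\le M}|x(t)|\le M\}$. A bounded Borel functional $\phi$ on $C(\mathbb R)$ is *local* if it vanishes outside some $B_M$ and, for every $x$, it is continuous at $x+y$ for a.e. constant $y\in\mathbb R$. For such $\phi$ define

$$\phi^\circ(x)=\int_{\mathbb R}\phi(x+y)\,dy,\qquad \hat\phi(\lambda)=\int_K\phi^\circ(F_\theta)\,\overline{\chi_\lambda(\theta)}\,d\theta .$$

Since $|\phi^\circ(x)|\le\|\phi\|_\infty(2M+\operatorname{osc}_{[-M,M]}x)$, the function $\theta\mapsto\phi^\circ(F_\theta)$ belongs to $L^2(K)$.

The basic example is

$$\phi_{I,u}(x)=\mathbf 1\{u\in x(I)\},\qquad \phi_{I,u}^\circ(x)=\operatorname{osc}_Ix. \tag{4}$$

It is local because it can be discontinuous only where $u=\min_Ix$ or $u=\max_Ix$.

The next theorem, proved in Appendix B, says that time averages along the path replace $\phi$ by its average $\phi^\circ$ over all vertical shifts.

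**Theorem 1.** *Let $m(\mathbb R)=\infty$. With probability one, $V(T)\to\infty$, $V(T)/T\to0$, and the following holds for all local $\phi$, all $\lambda\in\mathbb R$ and all nonempty compact $\Lambda\subset\mathbb R$. The averages*

$$W_T\phi(\lambda)=\frac{\kappa}{V(T)}\int_0^T\phi\big(X(s+\cdot)\big)e^{-i\lambda s}ds$$

*satisfy, as $T\to\infty$,*

$$W_T\phi(\lambda)\to\hat\phi(\lambda)\chi_\lambda(\Theta),\qquad \max_\Lambda|W_T\phi|\to\sup_\Lambda|\hat\phi|.$$

A *mollifier* is a real function $v$ with $\int v=0$ and $\|v\|_*:=\int(1+|t|)^2|v(t)|dt<\infty$. Put $w(z)=\int e^{itz}v(t)dt$. Mollifying the series (2) term by term, as in [11], gives the spectral lines

$$a(\pm Z_k)=\tfrac12R_k\,w(\pm Z_k)\,e^{\pm i\Theta_k},\qquad a(\lambda)=0\ \text{ for all other }\lambda .$$

For the sensor output define

$$\tilde X_g(s)=\int_{\mathbb R}g(X(t))\,v(t-s)\,dt,\qquad J_T(\lambda)=\frac1{V(T)}\int_0^T\tilde X_g(s)e^{-i\lambda s}ds .$$

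Thus $|J_T|^2$ is the periodogram of $\tilde X_g$, up to a factor that does not depend on $\lambda$.

**Theorem 2.** *Let $m(\mathbb R)=\infty$. With probability one, for all sensors $g$, all mollifiers $v$, all $\lambda\in\mathbb R$ and all nonempty closed $\Lambda\subset\mathbb R$,*

$$J_T(\lambda)\to\frac\Delta\kappa\,a(\lambda),\qquad \sup_\Lambda|J_T|\to\frac{|\Delta|}\kappa\,\sup_\Lambda|a| .$$

*Proof.* We first reduce to $v\in C_c^\infty$. Choose $M\ge1$ such that $g$ is constant on each component of $\mathbb R\setminus[-M,M]$, and put $Q(T)=\int_0^T\mathbf 1_{B_M}(X(s+\cdot))ds$. The functional $\mathbf 1_{B_M}$ is local, so $Q(T)/V(T)$ converges by Theorem 1.

If $g(X(s+t))\ne g(X(s))$, then $|X|\le M$ somewhere between $s$ and $s+t$. Hence $X(s+j+\cdot)\in B_M$ for some integer $j$ with $|j|\le|t|$, and so

$$\int_0^T|g(X(s+t))-g(X(s))|\,ds\le2\|g\|_\infty(2|t|+1)\big(Q(T)+|t|\big).$$

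Since $\int v=0$, there are $C$ and $T_1$, not depending on $v$, such that

$$\sup_\lambda|J_T(\lambda)|\le\frac1{V(T)}\int_0^T|\tilde X_g(s)|\,ds\le C\|v\|_*,\qquad T\ge T_1. \tag{5}$$

Moreover $|w(z)|\le2\min(1,|z|)\|v\|_*$, so $\sup|a|\le c\,\Gamma_1^{-1/\alpha}\|v\|_*$. By approximation in $\|\cdot\|_*$ we may assume $v\in C_c^\infty$.

Integration by parts and (5), applied to $v'$, now give $|J_T(\lambda)|\le C'/|\lambda|$ for large $T$. It therefore suffices to treat compact $\Lambda$.

The functional $\phi(x)=\int g(x(t))v(t)dt$ vanishes outside some $B_{M'}$. By Fubini's theorem, for a.e. $y$ the function $g$ is continuous at $x(t)+y$ for a.e. $t$. Thus $\phi$ is local. For every $b\in\mathbb R$,

$$\int_{\mathbb R}\big(g(y+b)-g(y)\big)dy=\Delta\, b .$$

Hence $\phi^\circ$ is linear, and

$$\phi^\circ(F_\theta)=\Delta\int F_\theta(t)v(t)\,dt=\Delta\sum_kR_k\operatorname{Re}\big(w(Z_k)e^{i\theta_k}\big).$$

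So $\hat\phi(\lambda)\chi_\lambda(\Theta)=\Delta\,a(\lambda)$, and Theorem 1 applies. ∎

**Remark 1.** Only the data on $[0,T]$ are needed. Replacing $g(X(t))$ by $0$ outside this interval changes $J_T$ by at most $\|g\|_\infty\|v\|_*/V(T)$, uniformly in $\lambda$.

## 4. Statistical inference

In this section $m(\mathbb R)=\infty$.

### 4.1. Periodogram frequency estimation from a clipped path

Assume that $w$ vanishes only at the origin. By the mapping theorem, the points $(R_k|w(Z_k)|,Z_k)$ form a Poisson process with intensity

$$c_\alpha\,\alpha r^{-\alpha-1}dr\;|w(z)|^\alpha f(z)dz,$$

and the second factor is a finite measure. List the frequencies as $Z_{[1]},Z_{[2]},\dots$ in decreasing order of $R_k|w(Z_k)|$. There are a.s. no ties, and the $Z_{[k]}$ are i.i.d. with density proportional to $|w|^\alpha f$.

For $\eta>0$ define $\hat Z_k$ recursively as a maximizer of $|J_T|$ on

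$$\{\lambda\ge0:|\lambda-\hat Z_j|\ge\eta\text{ for all }j<k\}.$$

This requires knowledge of neither $g$ nor $V(T)$.

**Corollary 1.** *Almost surely, for every $N$ and every $\eta<\min_{i<j\le N}|Z_{[i]}-Z_{[j]}|$, we have $\hat Z_k\to Z_{[k]}$ as $T\to\infty$ for $k=1,\dots,N$.*

*Proof.* Suppose the claim holds for all $j<k$, and let $0<\varepsilon<\eta/2$. For large $T$, the set over which $\hat Z_k$ maximizes contains $Z_{[k]}$ and avoids the $\varepsilon$-neighbourhoods of $Z_{[1]},\dots,Z_{[k-1]}$. On the closed set

$$\Lambda=\{\lambda\ge0:|\lambda-Z_{[j]}|\ge\varepsilon\text{ for all }j\le k\}$$

we have $\sup_\Lambda|a|<|a(Z_{[k]})|$. By Theorem 2, eventually $\sup_\Lambda|J_T|<|J_T(Z_{[k]})|$. This forces $|\hat Z_k-Z_{[k]}|<\varepsilon$. ∎

### 4.2. Reconstruction of the path from one level set

Let $b:\mathbb R\to\mathbb C$ satisfy $\sum_\lambda|b(\lambda)|^2<\infty$. Let $\varepsilon_j$ be the largest of the numbers $1,\frac12,\frac13,\dots$ for which $\sum_{|b(\lambda)|<\varepsilon_j}|b(\lambda)|^2\le2^{-j}$. When the limit exists, write

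$$\sideset{}{^*}\sum_\lambda b(\lambda)=\lim_{j\to\infty}\sum_{|b(\lambda)|\ge\varepsilon_j}b(\lambda).$$

**Theorem 3.** *Let $m(\mathbb R)=\infty$. With probability one, the following holds for all levels $u\in\mathbb R$ simultaneously.*

*(i) For every compact interval $I$ with rational endpoints and every $\lambda\in\mathbb R$, the limit*

$$b_I(\lambda)=\lim_{T\to\infty}\frac1{V_u(T)}\int_0^T\mathbf 1\{\mathcal L_u\cap(s+I)\ne\emptyset\}\,e^{-i\lambda s}ds$$

*exists, and*

$$\sideset{}{^*}\sum_\lambda b_I(\lambda)=\frac1\kappa\operatorname{osc}_IX. \tag{6}$$

*(ii) For every $T_0$, the set $\mathcal L_u\cap[T_0,\infty)$ determines the function $X/\kappa$ on all of $\mathbb R$ up to sign. If $u\ne0$, it determines $X$ and $\kappa$. The reconstruction uses neither $\alpha$ nor $\Psi$.*

The passage from (i) to (ii) is deterministic.

**Lemma 1.** *If $x,x'\in C(\mathbb R)$ have the same oscillation on every compact interval, then $x'-x$ or $x'+x$ is constant.*

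*Proof.* Suppose first that both functions attain their minimum over $[t_0,t]$ at $t_0$. Let $t_1$ be the first time at which the oscillation over $[t_0,t_1]$ equals that over $[t_0,t]$. Both functions attain their maximum over $[t_0,t]$ at $t_1$, and both increase by $\operatorname{osc}_{[t_0,t]}x$ between $t_0$ and $t_1$.

Repeat this on $[t_1,t]$ with maxima and minima exchanged, and so on. We obtain $t_0\le t_1\le\dots\le t$ with

$$x(t_{n+1})-x(t_n)=x'(t_{n+1})-x'(t_n)=(-1)^n\operatorname{osc}_{[t_n,t]}x .$$

Since $(t_n)$ converges, these oscillations tend to zero. Hence $x(t_n)\to x(t)$ and $x'(t_n)\to x'(t)$, so $x(t)-x(t_0)=x'(t)-x'(t_0)$. The same argument works to the left of $t_0$.

Now let $I$ be a compact interval. Take a shortest subinterval with the same oscillation, and let $t_0$ be one of its endpoints. Each of $x,x'$ attains an extremum over $I$ at $t_0$. After changing signs, both extrema are minima. By the first part, $x'-x$ or $x'+x$ is constant on $I$. Let $I$ increase to $\mathbb R$. ∎

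*Proof of Theorem 3.* Apply Theorem 1 to the functionals (4). Taking $I=[0,1]$ and $\lambda=0$ gives $V_u(T)/V(T)\to1$. Therefore

$$b_I(\lambda)=\kappa^{-1}\hat\phi_{I,0}(\lambda)\,\chi_\lambda(\Theta)$$

for every $u$. These are the terms of the Fourier series of $\theta\mapsto\kappa^{-1}\operatorname{osc}_IF_\theta$, evaluated at $\Theta$.

Their moduli depend only on $(R,Z)$, and hence so do the finite sets $\{|b_I|\ge\varepsilon_j\}$. Given $(R,Z)$, Parseval's identity bounds the mean square error of the $j$-th partial sum by $2^{-j}$. The squared errors are thus a.s. summable, which proves (6) for the countably many $I$.

Since $V_u(T)\to\infty$, the limits $b_I$ depend only on $\mathcal L_u\cap[T_0,\infty)$, and this set is nonempty. By (6) and continuity, it determines all oscillations of $X/\kappa$. Lemma 1 and $X(0)=0$ then yield a function $x=\pm X/\kappa$. If $u\ne0$, choose any $t_*$ in the observed set. Then $X=u\,x/x(t_*)$ and $\kappa=|u/x(t_*)|$. ∎

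**Remark 2.** By Theorem 2, the signs determine the points $(R_k/\kappa,Z_k)$. For a compact interval $I\subset(0,\infty)$, the Poisson law of large numbers gives

$$r^\alpha\,\#\{k:R_k>r,\ Z_k\in I\}\to c_\alpha\int_If(z)dz\qquad\text{a.s. as }r\downarrow0 .$$

Hence the zero set determines $\alpha$, and determines $f$ up to a factor. A nonzero level set also gives $\kappa$, and therefore $f$ itself. This supplies the constant that the frequencies alone cannot provide [11, Remark 5].

**Remark 3.** One bit per sample also determines the samples. Fix $\delta>0$ and put $s_j=\operatorname{sign}X(j\delta)$. Almost surely, for all $l\in\mathbb N$,

$$\sideset{}{^*}\sum_{0\le\lambda<2\pi/\delta}\ \lim_{n\to\infty}\frac{\sum_{j=0}^{n}(s_{j+l}-s_j)e^{-i\lambda j\delta}}{\sum_{j=0}^{n}|s_{j+1}-s_j|}=\frac{X(l\delta)}{\int_K|F_\theta(\delta)|\,d\theta}. \tag{7}$$

This is proved at the end of Appendix B.

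### 4.3. Real harmonizable fractional stable motions

A real HFSM has $f(z)=2z^{-\alpha H-1}$ and infinite control measure, so all the results above apply. Take the mollifier of [11, Example 1],

$$v(t)=\frac{2-t^2}{8\sqrt\pi}\,e^{-t^2/4},\qquad w(z)=z^2e^{-z^2}.$$

Put $\xi_k=\hat Z_k^2$, and let $\langle\cdot\rangle$ denote the average over $k\le N$. The estimators of [11], which are based on [21], read

$$\hat\alpha=\big(\langle\xi\log\xi\rangle-\langle\xi\rangle\langle\log\xi\rangle\big)^{-1},\qquad\hat H=2-2\langle\xi\rangle .$$

**Corollary 2.** *For every sensor $g$, and in particular for $g=\operatorname{sign}$,*

$$\lim_{N\to\infty}\lim_{\eta\downarrow0}\lim_{T\to\infty}(\hat\alpha,\hat H)=(\alpha,H)\qquad a.s.$$

*Proof.* By Corollary 1, the two inner limits replace $\xi_k$ by $Z_{[k]}^2$. The $Z_{[k]}$ are i.i.d. with density proportional to $z^{\alpha(2-H)-1}e^{-\alpha z^2}$. As observed in [11], their squares are Gamma distributed with shape $\alpha(2-H)/2$ and rate $\alpha$. Such a variable has mean $1-H/2$, and its covariance with its logarithm is $1/\alpha$. The strong law of large numbers completes the proof. ∎

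## 5. Finite control measure

The condition $m(\mathbb R)=\infty$ in Theorem 2 is necessary. Uniqueness from signs nevertheless holds throughout the class (1).

**Theorem 4.** *(i) Let $m(\mathbb R)<\infty$ and $g=\operatorname{sign}$, and let $w$ vanish only at the origin. Almost surely, $T^{-1}\int_0^T\tilde X_g(s)e^{-i\lambda s}ds$ has a nonzero limit for infinitely many $\lambda\notin\{\pm Z_k:k\ge1\}$.*

*(ii) There is a set $\mathcal P\subset C(\mathbb R)$, not depending on $\alpha$ or $\Psi$, that contains almost every path of every continuous process (1). Any two members of $\mathcal P$ with the same sign on some half-line $[T_0,\infty)$ are positive multiples of each other.*

*Proof.* Let $m(\mathbb R)<\infty$. By (3), the series $Y(\theta)=\sum R_k\cos\theta_k$ converges a.e. and in $L^2(K)$. We have $X(t)=Y(\Theta+tZ)-u$ with $u=Y(\Theta)$.

The law of $Y$ has no atoms, and its support is the closure of $(-\sum R_k,\sum R_k)$. The analogous statement holds after deleting finitely many terms. In particular, $|u|<\sum R_k\le\infty$ a.s.

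Put $\sigma=\operatorname{sign}(Y-u)$ and $\hat\sigma(\lambda)=\int\sigma\overline{\chi_\lambda}\,d\theta$. Almost surely, for all $\lambda$,

$$\beta(\lambda):=\lim_{T\to\infty}\frac1T\int_0^T\operatorname{sign}X(s)\,e^{-i\lambda s}ds=\hat\sigma(\lambda)\chi_\lambda(\Theta). \tag{8}$$

Indeed, the corresponding identity is immediate for trigonometric polynomials on $K$. Approximation in $L^1(K)$ and Birkhoff's theorem extend it to $\operatorname{sign}(Y-q)$ for rational $q$. Monotonicity in $q$ and the absence of atoms then extend it to $\sigma$.

The function $\sigma$ is nondecreasing in $\cos\theta_k$. It is nonconstant in that variable for a set of the other coordinates of positive measure. Hence

$$\hat\sigma(Z_k)=\int\sigma\cos\theta_k\,d\theta>0\qquad\text{for all }k. \tag{9}$$

(i) The limit in question is $w(\lambda)\beta(\lambda)$. Suppose $\hat\sigma$ had only finitely many nonzero values outside $\{\pm Z_k\}$. For large $k$, the function $\sigma$ would then be the sum of $2\hat\sigma(Z_k)\cos\theta_k$ and a function of the other coordinates. By (9) its law would have no atoms, which is absurd.

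(ii) Let $\mathcal P_0$ consist of the paths of all triples $(R,Z,\Theta)$ that have the properties just established and for which $R_k\min(1,Z_k)$ is strictly decreasing, as it is in (2). Let $\mathcal P_\infty$ consist of the functions vanishing at $0$ for which $V(T)\to\infty$, $V(T)/T\to0$, and (6) holds at level zero for some $\kappa>0$. The set $\mathcal P=\mathcal P_0\cup\mathcal P_\infty$ contains almost every path of every process (1).

On $\mathcal P_\infty$ the claim follows from Lemma 1. On $\mathcal P_0$, comparing the signs at $s$ and $s+1$ gives

$$2\liminf_{T\to\infty} V(T)/T\ge\sup_k|e^{iZ_k}-1|\,|\beta(Z_k)|>0 .$$

So the signs distinguish the two classes. It remains to compare two triples $(R,Z,\Theta)$ and $(R',Z',\Theta')$ from $\mathcal P_0$ with the same $\beta$.

*The frequencies agree.* By (8) and (9), both $(Z_k)$ and $(Z'_j)$ are bases of the group $D$ generated by $\{\beta\ne0\}$. Let $\rho_k$ be the automorphism of $D$ that negates $Z_k$ and fixes the other $Z_i$. Define $\rho'_j$ in the same way for the second basis. Since $\sigma$ and $\sigma'$ are even in each coordinate, these automorphisms preserve $|\beta|$. The sets $\{|\beta|=r\}$, $r>0$, are finite by Parseval's identity. Thus $Z_k$ and $Z_j'$ have finite orbits under $\rho_k\rho_j'$.

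Given $j$, choose $k$ such that $Z_k$ has a coefficient $p\ne0$ in $Z'_j$. Let $q$ be the coefficient of $Z'_j$ in $Z_k$. If $Z_k$ and $Z'_j$ were rationally independent, $\rho_k\rho'_j$ would act on their span by

$$\begin{pmatrix}-1&-2p\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-2q&-1\end{pmatrix}=\begin{pmatrix}4pq-1&2p\\-2q&-1\end{pmatrix}.$$

This matrix has determinant $1$ and trace of modulus at least $2$, and it is not $\pm$ the identity. It therefore has infinite order, a contradiction. Rationally dependent positive members of two bases are equal, so $Z'_j=Z_k$. By symmetry the two sets of frequencies agree, and we relabel so that $Z'=Z$.

*The phases agree and the amplitudes are proportional.* By (8) and (9), $\Theta_k=\arg\beta(Z_k)=\Theta'_k$. Hence $\hat\sigma'=\hat\sigma$, and $\sigma'=\sigma$ a.e.

For $j\ne k$, fix the other coordinates so that $\sigma'=\sigma$ for a.e. $(\theta_j,\theta_k)$ and the line $Y=u$ cuts the open square of values $(\cos\theta_j,\cos\theta_k)$. The two half-planes agree in that square, so $(R'_j,R'_k)$ is a positive multiple of $(R_j,R_k)$. Thus $R'=\gamma R$ for some $\gamma>0$. The ordering condition shows that the relabelling was trivial, and so $X'=\gamma X$. ∎

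**Remark 4.** No such set $\mathcal P$ exists for a fractional Brownian motion $B$, the case $\alpha=2$. A nonzero smooth function $h\ge0$ supported in $[1,2]$ belongs to its Cameron–Martin space, so both $B$ and $B+h$ would lie in $\mathcal P$ a.s. With positive probability $B>0$ on $[1,2]$. On that event the two paths have the same signs but are not proportional.

## 6. Conclusion

An infinite control measure makes every sensor act linearly on the spectral lines. The frequency-based inference of Hoang and Spodarev therefore remains consistent for one-bit data. The same averaging over vertical shifts turns a level set into the oscillations of the path, and these determine the path.

The results are asymptotic, and we give no rates of convergence. Since $V(T)=o(T)$, we expect clipped data to require longer records than unclipped data. For finite control measure we have proved uniqueness from the signs, but not from the zero set alone.

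## Appendix A. On the ergodicity of the skew product

For an admissible pair $(R,Z)$, the formula

$$S_t(\theta,y)=(\theta+tZ,\ y+F_\theta(t))$$

defines a flow on $K\times\mathbb R$, outside an invariant null set. It preserves $\mu=d\theta\,dy$. An *eigenfunction* with eigenvalue $\lambda$ is a nonzero $h\in L^\infty(\mu)$ such that $h\circ S_t=e^{i\lambda t}h$ a.e. for each $t$. For $\phi\in L^1(\mu)$ put

$$A_L^\lambda\phi=\frac1L\int_0^Le^{-i\lambda s}\,\phi\circ S_s\,ds .$$

The function $L\mapsto L\|A^\lambda_L\phi\|_1$ is continuous and subadditive, so $\lim_{L\to\infty}\|A_L^\lambda\phi\|_1$ exists.

The first lemma combines two classical facts: the recurrence of centred cocycles [3], and the fact that the eigenvalues of a conservative system form a null set [1, Section 2.6]. We prove it in a form that is measurable in the parameters.

**Lemma 2.** *For every admissible pair the flow is conservative. For Lebesgue-a.e. $\lambda$,*

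$$\lim_{L\to\infty}\|A_L^\lambda\phi\|_1=0\quad\text{for all }\phi\in L^1(\mu), \tag{10}$$

*and no such $\lambda$ is an eigenvalue.*

*Proof.* Let $\varrho(L)=\int\sup_{0\le t\le L}|F_\theta(t)|\,d\theta$. Splitting $[0,nb]$ into $n$ blocks gives

$$\varrho(nb)\le n\int|F_\theta(b)|\,d\theta+\Big(n\int\sup_{0\le t\le b}F_\theta(t)^2d\theta\Big)^{1/2}.$$

By dominated convergence, $\int F_\theta(b)^2d\theta=\sum R_k^2(1-\cos bZ_k)=o(b^2)$ as $b\to\infty$. Letting first $n\to\infty$ and then $b\to\infty$ shows that $\varrho(L)=o(L)$.

The points that visit $K\times[-M,M]$ during $[0,L]$ form a set of measure at most $2M+2\varrho(L)=o(L)$. Hence $K\times[-M,M]$ contains no wandering set of positive measure for any $S_\delta$, $\delta>0$. This is conservativity.

If $\phi$ is bounded and supported in $K\times[-M,M]$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\int_{\mathbb R}\|A_L^\lambda\phi\|_1^2\,d\lambda\le\big(2M+2\varrho(L)\big)\frac{2\pi\|\phi\|_2^2}L\to0 .$$

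Fatou's lemma, applied to a countable dense family of such $\phi$, proves (10) for a.e. $\lambda$. An eigenfunction $h$ for such a $\lambda$ would satisfy $\int\phi\bar h\,d\mu=\int(A^\lambda_L\phi)\bar h\,d\mu\to0$ for all $\phi$, which is impossible. ∎

**Lemma 3.** *Let $m(\mathbb R)=\infty$. For almost every $(R,Z)$ the flow is ergodic, and every eigenfunction with eigenvalue $\lambda$ is a multiple of $\chi_\lambda(\theta)$.*

*Proof.* Let $\theta^{(k)}$ denote $\theta$ without its $k$-th coordinate, and let $S^{(k)}$ be the flow obtained by deleting the $k$-th term of (2). In the coordinates

$$(\theta_k,\theta^{(k)},y_k),\qquad y_k=y-R_k\cos\theta_k,$$

the flow $S$ is the direct product of $S^{(k)}$ and the rotation of $\theta_k$ at speed $Z_k$. Call a function *$k$-free* if it depends only on $(\theta^{(k)},y_k)$.

*Step 1: a bounded $h$ that is $k$-free for all large $k$ does not depend on $y$.* Let $\phi\in L^1(\mu)$ depend only on $y,\theta_1,\dots,\theta_N$, and let $q$ be the density of $\cos\theta_k$. For large $k>N$ and $b\in\mathbb R$, integrating first over $\theta_k$ with $y_k$ fixed gives

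$$\Big|\int h(\theta,y)\big(\phi(\theta,y+b)-\phi(\theta,y)\big)d\mu\Big|\le\|h\|_\infty\|\phi\|_1\,\|q(\cdot-b/R_k)-q\|_1 .$$

By (3), the right side tends to zero along a subsequence. Such $\phi$ are dense in $L^1(\mu)$, so $h$ is invariant under all translations of $y$.

*Step 2: ergodicity.* We follow the idea of the ergodic multiplier theorem [1, Section 2.7]. The variable $Z_k$ has a density and is independent of $(R_j,Z_j)_{j\ne k}$. Property (10) can be tested on a fixed countable family, so it is jointly measurable in $\lambda$ and the parameters. By Lemma 2 and Fubini's theorem, almost surely no number $nZ_k$ with $n\in\mathbb Z\setminus\{0\}$ is an eigenvalue of $S^{(k)}$, for any $k$.

Let $h$ be bounded and invariant, and expand it in a Fourier series in $\theta_k$ with $(\theta^{(k)},y_k)$ fixed. Its $n$-th coefficient is zero or an eigenfunction of $S^{(k)}$ with eigenvalue $-nZ_k$. Hence $h$ is $k$-free for every $k$. By Step 1 it is a function of $\theta$ alone, and rational independence makes it constant.

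*Step 3: eigenfunctions.* By ergodicity, eigenfunctions have constant modulus and eigenspaces are one-dimensional. Let $h$ be an eigenfunction with $|h|=1$. Each nonzero term of the Fourier expansion in Step 2 is an eigenfunction of $S$ with the same eigenvalue, so only one term occurs. Thus $h=e^{in_k\theta_k}h_k$, where $h_k$ is $k$-free.

Let $r_k$ change the sign of $\theta_k$. It fixes both $y$ and $y_k$, so $h\circ r_k=e^{-2in_k\theta_k}h$. If $n_k\ne0$, then

$$\|h\circ r_k-h\|_{L^2(K\times[0,1])}=\sqrt2 .$$

On the other hand, approximating $h$ by functions of finitely many coordinates shows that this norm tends to zero as $k\to\infty$. Hence $n_k=0$ for all large $k$. By Step 1, $h$ is an eigenfunction of the rotation flow on $K$, and therefore a multiple of $\chi_\lambda$. ∎

## Appendix B. Proof of Theorem 1

Fix $(R,Z)$ as in Lemma 3. For $\phi\in L^1(\mu)$ write $\hat\phi(\lambda)=\int\phi\,\overline{\chi_\lambda}\,d\mu$. This agrees with Section 3 when a functional is evaluated at $y+F_\theta$.

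**Lemma 4.** *For $\phi\in L^1(\mu)$ and nonempty compact $\Lambda\subset\mathbb R$,*

$$\limsup_{L\to\infty}\Big\|\max_{\lambda\in\Lambda}|A_L^\lambda\phi|\Big\|_1\le\sup_\Lambda|\hat\phi| .$$

*Proof.* First fix $\lambda$. Choose functions $g_L$ with $|g_L|=1$ such that

$$\|A_L^\lambda\phi\|_1=\int(A_L^\lambda\phi)\,\bar g_L\,d\mu=\int\phi\,\bar h_L\,d\mu,\qquad h_L=\frac1L\int_0^Le^{i\lambda s}g_L\circ S_{-s}\,ds .$$

We have $|h_L|\le1$ and $\|h_L\circ S_t-e^{i\lambda t}h_L\|_\infty\le2|t|/L$. By Lemma 3, every weak-$*$ limit point of $h_L$ has the form $\gamma\chi_\lambda$ with $|\gamma|\le1$. Hence

$$\lim_{L\to\infty}\|A_L^\lambda\phi\|_1\le|\hat\phi(\lambda)|. \tag{11}$$

For uniformity, we work in the separable Banach space $\mathcal E=L^1(\mu;C(\Lambda))$. Writing $\omega=(\theta,y)$, define two strongly continuous groups of isometries by

$$U_t\psi(\omega,\lambda)=\psi(S_t\omega,\lambda),\qquad\tilde U_t\psi(\omega,\lambda)=e^{-i\lambda t}\psi(S_t\omega,\lambda).$$

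Let $\lambda_L(\omega)$ be the smallest maximizer of $|A^\lambda_L\phi(\omega)|$ on $\Lambda$. Choose a measurable $z_L(\omega)$ of modulus one such that $z_L(\omega)A_L^{\lambda_L(\omega)}\phi(\omega)\ge0$. Define linear functionals on $\mathcal E$ by

$$\Phi_L(\psi)=\frac1L\int_0^L\!\!\int z_L(\omega)\,(\tilde U_s\psi)(\omega,\lambda_L(\omega))\,d\mu\,ds,$$

$$P_L(\psi)=\frac1L\int_0^L\!\!\int(U_s\psi)(\omega,\lambda_L(\omega))\,d\mu\,ds .$$

They have norm at most one and satisfy $|\Phi_L(\psi)|\le P_L(|\psi|)$. Viewing $\phi$ as constant in $\lambda$, the number $\Phi_L(\phi)$ is the norm to be estimated.

Take weak-$*$ limits $\Phi$ and $P$ along a sequence that realizes the upper limit. Then

$$\Phi\circ\tilde U_t=\Phi,\qquad P\circ U_t=P,\qquad|\Phi(\psi)|\le P(|\psi|).$$

For $b\in C(\Lambda)$, the map $h\mapsto P(h\otimes b)$ is a bounded invariant functional on $L^1(\mu)$. By ergodicity it equals $\pi(b)\int h\,d\mu$ for some number $\pi(b)$. The functional $\pi$ is positive and $\pi(1)=1$, so it is a probability measure on $\Lambda$. By density, $P(\psi)=\iint\psi\,d\mu\,d\pi$ for all $\psi\in\mathcal E$.

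Consequently, for every $L'>0$,

$$|\Phi(\phi)|=\Big|\Phi\Big(\frac1{L'}\int_0^{L'}\tilde U_s\phi\,ds\Big)\Big|\le\int_\Lambda\|A_{L'}^\lambda\phi\|_1\,\pi(d\lambda).$$

Let $L'\to\infty$, and use (11) and dominated convergence. ∎

*Proof of Theorem 1.* Identify $(\theta,y)$ with the point $(\theta,y+F_\theta)$ of the Polish space $E=K\times C(\mathbb R)$. The flow extends to all of $E$ as the continuous flow $S_t(\theta,x)=(\theta+tZ,x(t+\cdot))$. By admissibility, $2M\le\mu(K\times B_M)<\infty$.

A *test function* is a bounded, $\mu$-a.e. continuous Borel function on $E$ that vanishes outside some $K\times B_M$. Every local functional is a test function. Call $\omega\in E$ *generic* if there is a function $\ell(T)\to\infty$ such that

$$\frac1{\ell(T)}\int_0^T\phi(S_s\omega)\,ds\to\int\phi\,d\mu\qquad\text{for all test functions }\phi. \tag{12}$$

*Step 1: $\mu$-almost every point is generic.* Fix $p>0$ with $\int p\,d\mu=1$, and let $\ell(T)=\int_0^Tp(S_s\omega)ds$. For a conservative ergodic measure-preserving flow, Hopf's ratio ergodic theorem [12] states that $\ell(T)\to\infty$ a.e., and that the limit in (12) holds a.e. for each $\phi\in L^1(\mu)$.

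For $M\in\mathbb N$, choose continuous cutoffs $\zeta_M$ with $\mathbf 1_{B_M}\le\zeta_M\le\mathbf 1_{B_{M+1}}$. Apply Hopf's theorem to their products with a countable convergence-determining family of bounded continuous functions that includes $1$. For a.e. $\omega$, the normalized occupation measures weighted by $\zeta_M$ then converge weakly to $\zeta_M\mu$, for every $M$. The portmanteau theorem gives (12).

*Step 2: the point $(\Theta,X)$ is almost surely generic.* This needs an argument, because $X(0)=0$ places it in the $\mu$-null set $\{y=0\}$. For $r\in\mathbb R$, let $\Pi_r:E\to E$ add $r$ to $\theta_1$ and add the function

$$t\mapsto R_1\cos(\theta_1+r+tZ_1)-R_1\cos(\theta_1+tZ_1)$$

to $x$. This homeomorphism commutes with the flow and changes $x$ by at most $2R_1$. In the coordinates of Lemma 3 it rotates $\theta_1$ and fixes $(\theta^{(1)},y_1)$, so it preserves $\mu$. Composition with $\Pi_r$ therefore preserves test functions and their integrals, and $\Pi_r$ maps generic points to generic points.

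By Step 1, for a.e. $(\theta^{(1)},y_1)$ some value of $\theta_1$ gives a generic point, and hence every value does. For $(\Theta,X)$ this pair equals $(\Theta^{(1)},-R_1\cos\Theta_1)$. Its law is absolutely continuous with respect to $d\theta^{(1)}dy_1$, which proves the claim.

*Step 3: the limits.* Let $\omega=(\Theta,X)$ be generic. By (4) and (12), $V(T)\sim\kappa\,\ell(T)$. Applying (12) to $\zeta_M$ gives $\liminf T/\ell(T)\ge2M$ for every $M$. Thus $V(T)\to\infty$ and $V(T)=o(T)$.

Let $\phi$ be local. For $\lambda\in D$, applying (12) to $\phi\overline{\chi_\lambda}$ gives $W_T\phi(\lambda)\to\hat\phi(\lambda)\chi_\lambda(\Theta)$.

For all $\lambda$, $L$ and $T$,

$$\Big|\int_0^Te^{-i\lambda s}\big(\phi-A_L^\lambda\phi\big)(S_s\omega)\,ds\Big|\le L\|\phi\|_\infty .$$

The function $\phi_L^*=\max_{\lambda\in\Lambda}|A_L^\lambda\phi|$ is bounded and vanishes outside some $K\times B_M$. It is continuous at every point $\omega'$ such that $\phi$ is continuous at $S_s\omega'$ for a.e. $s$. By Fubini's theorem, $\mu$-a.e. point has this property. So $\phi^*_L$ is a test function, and

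$$\limsup_{T\to\infty}\max_\Lambda|W_T\phi|\le\int\phi_L^*\,d\mu .$$

Letting $L\to\infty$, Lemma 4 bounds the left side by $\sup_\Lambda|\hat\phi|$. Taking $\Lambda=\{\lambda\}$ with $\lambda\notin D$ gives the remaining pointwise limits. The matching lower bound for the maximum follows from pointwise convergence. ∎

*Proof of (7).* Almost surely $D\cap(2\pi/\delta)\mathbb Z=\{0\}$. Let $h$ be a bounded eigenfunction of the single map $S_\delta$ with eigenvalue $e^{i\lambda\delta}$. The map $s\mapsto e^{-i\lambda s}h\circ S_s$ is $\delta$-periodic and weak-$*$ continuous. Its nonzero Fourier coefficients are eigenfunctions of the flow, with eigenvalues in $\lambda+(2\pi/\delta)\mathbb Z$. By Lemma 3 only one of them is nonzero, so $h$ is a multiple of a character.

Thus $S_\delta$ is ergodic and has the same eigenfunctions as the flow. It is conservative by the proof of Lemma 2. Lemma 4 and Steps 1–3 therefore hold with sums over $\delta\mathbb Z$ in place of integrals, and with $\lambda$ taken modulo $2\pi/\delta$.

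Apply them to the local functionals $\phi_l(x)=\operatorname{sign}x(l\delta)-\operatorname{sign}x(0)$ and $|\phi_1|$. These satisfy $\phi_l^\circ(F_\theta)=2F_\theta(l\delta)$ and $|\phi_1|^\circ(F_\theta)=2|F_\theta(\delta)|$. Summing the Fourier series as in the proof of Theorem 3 gives (7). ∎
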